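\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\qedbox}{\hfill$\blacksquare$}

\title{The Cost of Ignoring the Order of Past Prices in\\
Repeated Multi-Commodity Auctions with Martingale Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bidder who repeatedly divides a budget among bids for $K$ goods and then sees all prices. For i.i.d.\ prices, bounded payoffs and a Lipschitz expected payoff, Baltaoglu, Tong and Zhao proved an $O(\sqrt{T\log T})$ regret bound for their DPDS policy and an $\Omega(\sqrt T)$ lower bound. Their upper bound needs only martingale noise: the expected payoff of each bid, given the past, is the same in every period. We show that, under martingale noise with bounded payoffs, the logarithm is exactly the cost of ignoring the order in which prices arrived. Every policy that treats past prices as an unordered sample has worst-case regret $\Omega(\sqrt{T\log T})$ for Lipschitz expected payoffs, and $\Omega(T)$ without the Lipschitz condition. For horizons above an explicit threshold, DPDS with a suitable grid matches the lower bound up to a universal constant in the horizon, the number of goods, the budget and the Lipschitz constant. In contrast, a polynomial-time policy that uses the order has regret $O(\sqrt{KT})$ with no Lipschitz condition. The prices in the lower bound depend on the horizon and are not i.i.d.
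\end{abstract}

\section{Introduction}

We study how far the regret bound of Baltaoglu, Tong and Zhao \cite{BTZ} for repeated multi-commodity auctions can be improved. In their model, a bidder chooses in period $t$ a vector $x_t$ of bids for $K$ goods, with total at most $B$. Good $k$ is bought at its clearing price $\lambda_{t,k}$ if $x_{t,k}\ge\lambda_{t,k}$, and it is then worth its spot price $\pi_{t,k}$. All prices are revealed after the auction. Regret is the expected payoff lost over $T$ periods relative to the best fixed bid vector.

The policy of \cite{BTZ}, dynamic programming on discrete set (DPDS), maximizes the average past payoff over a grid. Its regret bound exceeds the lower bound of \cite{BTZ} by a factor $\sqrt{\log T}$, which comes from a union bound over the grid. For i.i.d.\ data, chaining \cite{Dudley} is the standard way to remove such a factor.

The proof in \cite{BTZ}, however, uses independence only to apply Hoeffding's inequality to one bid vector at a time. It therefore remains valid under \emph{martingale noise}, where the conditional expected payoff of each bid is constant over time and the conditional distribution of prices is otherwise free to change. We ask whether the logarithm can be removed in this generality. The answer depends on one feature of DPDS: its bid does not change when the past periods are permuted. We call a policy with this feature \emph{order-blind}.

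\subsection{Motivating applications}

The application in \cite{BTZ} is virtual trading in electricity markets, where $\lambda_t$ and $\pi_t$ are day-ahead and real-time prices. The level and the volatility of these prices depend on recent days, so independence is a strong assumption. Martingale noise requires only that the opportunity for profit be stable. An assumption of the same kind is standard for stochastic linear bandits \cite{APS}.

Order-blind policies are also standard. They include empirical risk minimization (ERM) with any grid, smoothing or penalty, bagging, and every Bayes rule derived from an i.i.d.\ model. They also include Hedge and follow the perturbed or regularized leader, when these act on cumulative payoffs. Our lower bound applies to all of them at once.

\subsection{Main results and related work}

Assume martingale noise and payoffs in $[-1,1]$. If the expected payoff is $L$-Lipschitz in the $p$-norm, put
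\begin{equation}\label{eq:Lambda}
\Lambda=LBK^{1/p-3/2}\sqrt T .
\end{equation}
Our main result (Theorem~\ref{thm:lower}) is that, for $T\ge 2K$ and $\Lambda\ge e$, every order-blind policy has worst-case regret at least a universal constant times
\[
\min\bigl\{T,\sqrt{KT\log\Lambda}\bigr\}.
\]
DPDS with a suitable grid attains this rate (Theorem~\ref{thm:dpds}). Thus no order-blind policy can dispense with either the logarithm or the Lipschitz condition of \cite{BTZ} under martingale noise. A policy that uses the order can dispense with both: we give one with regret $O(\sqrt{KT})$ and polynomial running time (Theorem~\ref{thm:sc}).

The closest lower bound for auctions is that of Weed, Perchet and Rigollet \cite{WPR}. Their adversary plays in stages on nested intervals of prices, which multiplies the regret by the square root of the number of stages. Haghtalab, Roughgarden and Shetty \cite{HRS} prove related bounds for smoothed adversaries. We also use nested intervals. In those works, however, the expected payoff changes over time and the bounds apply to all policies. By Theorem~\ref{thm:sc}, no such bound holds in our model.

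It is known that the sample average can fail under martingale noise. Rakhlin, Sridharan and Tewari \cite{RST} showed that uniform martingale laws of large numbers are governed by sequential complexities, which are large for thresholds. Ben-Eliezer and Yogev \cite{BY} and Alon et al.\ \cite{Alon} proved corresponding results for adversarial sampling. A biased average does not rule out a better symmetric statistic, which might detect the adaptive noise and correct for it. We exclude this by constructing two markets with different optimal bids whose \emph{entire unordered histories} have nearly the same law.

Larsen, Pabbaraju and Shetty \cite{LPS} showed that adaptively inserted, correctly labeled examples make several optimal classifiers suboptimal. In their model the adversary sees the whole clean sample in advance, and the learner always receives shuffled data. The recent preprint \cite{Hist} compares histograms with ordered records of adaptively generated data for binary classes.

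Several of our tools are classical. Random interval splitting has an arcsine limit \cite{CLZ,DLS}, and stick-breaking is closely tied to scale-invariant Poisson processes \cite{Arratia}. We prove the identity that we need in Lemma~\ref{lem:split} and do not claim it as new. The stopping rules in Lemma~\ref{lem:match} are an instance of the filling scheme, which is also used for maximal coupling \cite{Rost,Pitman}. Our policy is a form of chaining \cite{Dudley} in which each level has its own block of data.

\section{Problem formulation}

Let $\F=\{x\in\mathbb R^K:x\ge0,\ \|x\|_1\le B\}$ be the set of feasible bids. Write $w_t=\pi_t-\lambda_t$ for the vector of price spreads. The payoff of $x$ in period $t$ is
\[
g_t(x)=\sum_{k=1}^K w_{t,k}\one\{x_k\ge\lambda_{t,k}\}.
\]
A \emph{market} $f$ is a law for the price sequence. As in \cite{BTZ}, bids do not affect prices. Let $\mathcal H_t$ be the $\sigma$-field generated by the prices of the first $t$ periods. We denote by $\mathcal M$ the set of markets with the following two properties.
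\begin{itemize}
\item[(A1)] Almost surely, all clearing prices are positive and $|g_t(x)|\le1$ for all $t$ and all $x\in\F$.
\item[(A2)] There is a deterministic function $r$ such that $\E(g_t(x)\mid\mathcal H_{t-1})=r(x)$ for all $t$ and all $x\in\F$.
\end{itemize}
Property (A1) is the assumption of \cite{BTZ} after rescaling, and (A2) is martingale noise. For a fixed $p\in[1,\infty]$ and $L>0$, let $\mathcal M_L\subset\mathcal M$ consist of the markets with $|r(x)-r(x')|\le L\|x-x'\|_p$ on $\F$.

\paragraph{Example.} Suppose that each period is, independently and with a fixed probability, a period of mispricing, in which prices are drawn afresh from a fixed distribution. In the other periods the clearing price is an unbiased forecast of the spot price, given the past and the clearing price itself. Its level and the size of the forecast error may depend on the past in any way. Then (A2) holds. The markets in our lower bound have this form.

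\subsection{Regret and order-blind policies}

A policy $\mu$ chooses $x^\mu_{t+1}\in\F$ as a measurable function of the first $t$ price pairs and of a random seed that is independent of the prices. It may know $T$, $K$, $B$, $L$ and $p$. With $r^*=\sup_{x\in\F}r(x)$, its regret is
\[
\mathcal R_T^\mu(f)=\sum_{t=1}^T\E\bigl(r^*-r(x_t^\mu)\bigr).
\]
The policy is \emph{order-blind} if, for each $t$, the bid $x_{t+1}^\mu$ is a function of the seed and of the multiset of pairs $(\lambda_1,\pi_1),\dots,(\lambda_t,\pi_t)$. The function may vary with $t$, and its computation is unrestricted. Sliding windows and stochastic approximation are not order-blind.

\section{Online learning with and without the order of prices}

We first bound the regret of DPDS under martingale noise. We then describe a policy that improves on it by using the order of the observations, and finally show that the order is needed for the improvement. All proofs are in the appendices.

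\subsection{Regret of DPDS policy under martingale noise}

Let $\hat r_t=t^{-1}\sum_{i\le t}g_i$, and let $\F_t$ be the set of feasible bids whose coordinates are multiples of $B/\alpha_t$. DPDS bids $x_1=0$ and, in period $t+1$, a maximizer of $\hat r_t$ over $\F_t$. With a fixed rule for ties, it is order-blind. The following bound is obtained by the argument of \cite{BTZ}, with martingale concentration and an exact count of the grid.

\begin{theorem}\label{thm:dpds}
Let $\alpha_t=\lceil LBK^{1/p-1/2}\sqrt t\,\rceil$, and let $\Lambda$ be given by \eqref{eq:Lambda}. For every $f\in\mathcal M_L$,
\[
\mathcal R_T^{\rm DPDS}(f)\le 1+2\sqrt{KT}+2\sqrt{2KT\log(e\Lambda+2e)} .
\]
\end{theorem}

\subsection{Sequential coarsening (SC) policy}

Chaining rounds a bid through a sequence of coarser and coarser grids and estimates the payoff lost in each rounding. A useful grid has little noise in each cell. Under (A2), the noise can move to any cell of a grid that has been fixed in advance. SC therefore builds each grid from the block of data on which that rounding is evaluated. To keep the selection bias small, the grid must be a subset of a finer grid built from the \emph{preceding} block.

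SC bids $x_{t+1}=0$ if $t<16K$. Otherwise, let $J\ge1$ be the least integer with $16^J\ge t/K$. Divide an initial part of the first $t$ periods into consecutive blocks
\[
\mathcal T_J,\ \mathcal T_{J-1},\ \dots,\ \mathcal T_0,\qquad |\mathcal T_j|=t_j=\lfloor t2^{-j-1}\rfloor ,
\]
so that $\mathcal T_J$ is the oldest. For each good $k$ and $y\in[0,B]$, let
\[
Q_k^j(y)=\frac1{t_j}\sum_{i\in\mathcal T_j}|w_{i,k}|\one\{\lambda_{i,k}\le y\}.
\]
Start with $G_k^{J+1}=[0,B]$. For $j=J,\dots,1$, give each $y\in G_k^{j+1}$ the label $\lfloor K4^jQ_k^j(y)\rfloor$. Let $\Pi_k^j(y)$ be the smallest point of $G_k^{j+1}$ with the same label as $y$, and let $G_k^j$ be the image of $\Pi_k^j$. For $j=J$ this smallest point exists by right continuity, and it is either zero or an observed price.

Every $x\in\F$ now has a chain of feasible roundings
\[
x=x^{J+1}\ge x^J\ge\dots\ge x^1\ge x^0=0,\qquad x_k^j=\Pi_k^j(x_k^{j+1})\quad(1\le j\le J).
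\]
We estimate its expected payoff by
\begin{equation}\label{eq:estimate}
\tilde r_t(x)=\sum_{j=0}^{J-1}\frac1{t_j}\sum_{i\in\mathcal T_j}\bigl(g_i(x^{j+1})-g_i(x^j)\bigr).
\end{equation}
In period $t+1$, SC bids a point that maximizes $\tilde r_t$ over $\F$ to within $1/t$.

This point can be found by the usual value-rounding method for knapsack problems. Since $\tilde r_t(x)=\tilde r_t(x^J)$, there are at most $t+1$ bids to consider for each good. The estimate is a sum of $K$ functions of one bid each, all bounded by $J$ in absolute value. Round their values down to multiples of $1/(Kt)$, and compute, one good at a time, the least budget that attains each rounded total. This takes $O(K^3t^2\log t)$ arithmetic operations.

\subsection{Convergence and regret of SC policy}

\begin{theorem}\label{thm:sc}
There is a universal constant $C$ such that, for every $f\in\mathcal M$, every $t\ge16K$ and every $T\ge1$,
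\[
\E\sup_{x\in\F}|\tilde r_t(x)-r(x)|\le C\sqrt{K/t}
\qquad\text{and}\qquad
\mathcal R_T^{\rm SC}(f)\le C\sqrt{KT}.
\]
\end{theorem}

The bound does not depend on $B$ and does not require $r$ to be continuous. Its order in $T$ cannot be improved, by the i.i.d.\ lower bound in Theorem~2 of \cite{BTZ}.

The proof treats the terms of \eqref{eq:estimate} separately. In term $j$, both bids belong to a set of size $e^{O(K(j+1))}$ that is known before the block begins. Their payoffs differ by at most $4^{-j}$ on average over the block. The resulting errors are summable in $j$.

\subsection{Lower bound of regret for any order-blind policy}

We now state the main result.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $K\ge1$, $B,L>0$, $p\in[1,\infty]$ and $T\ge2K$, and suppose that $\Lambda\ge e$. For every order-blind policy $\mu$, there is a market $f\in\mathcal M_L$ with
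\[
\mathcal R_T^\mu(f)\ge c\min\bigl\{T,\sqrt{KT\log\Lambda}\bigr\}.
\]
In this market all spreads lie in $\{-1,0,1\}$, and at most one is nonzero in each period.
\end{theorem}

Regret never exceeds $2T$. Hence Theorems~\ref{thm:dpds} and~\ref{thm:lower} show that, in this range of parameters, DPDS is minimax optimal among order-blind policies on $\mathcal M_L$, up to a universal constant. For fixed $K$, $B$, $L$ and large $T$, the optimal order-blind regret is of order $\sqrt{KT\log T}$. Taking $L$ large shows that every order-blind policy has worst-case regret at least $cT$ on $\mathcal M$, where SC has regret $O(\sqrt{KT})$.

The theorem does not hold for i.i.d.\ prices. In that case one can shuffle the history before applying SC, which gives an order-blind policy with regret $O(\sqrt{KT})$.

We outline the proof for one good. In the first market, spreads tend to be positive at prices below a hidden point $X$ and negative above it. The prices that carry this signal have density proportional to $1/|y-X|$, over $m\approx\log T$ scales of distance. The second market has no such signal. It picks a uniform price in its current interval, draws about $T/m$ fair spreads at that price, and keeps the part of the interval indicated by their sum. Given the limit point $X$, the prices it has picked form \emph{exactly} a Poisson process with intensity $1/(2|y-X|)$. Once the order is forgotten, they look like independent draws.

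The two histories still differ, because the first market produces its signal in single observations and the second in large batches. We remove this difference by letting both markets append fair spreads at prices they have already used, until suitable stopping times. These additions fit within the horizon. The unordered histories are then close in total variation, while the expected payoffs at $X$ differ by order $\sqrt{m/T}$. A small loss at low prices, common to both markets, makes bidding $X$ right in one market and wrong in the other.

\section{Conclusion}

Under martingale noise with bounded payoffs and a Lipschitz expected payoff, the $\sqrt{T\log T}$ rate of DPDS is the best possible for order-blind policies. Using the order of the observations reduces it to $\sqrt T$ and makes the Lipschitz condition unnecessary.

SC needs only to know which of $O(\log T)$ blocks each observation came from, while Theorem~\ref{thm:lower} concerns a single block. We leave open the optimal regret with a fixed number of blocks greater than one. Like the lower bound of \cite{BTZ}, ours uses markets that depend on $T$. We have not determined the rates that are possible for one fixed market as $T$ grows.

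\appendix

\section{Proof of Theorem~\ref{thm:dpds}}

Here and in the next appendix we use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:max}
\text{if }\E e^{Y_i}\le1\text{ for }i=1,\dots,M,\text{ then }\E\max_iY_i\le\log M .
\end{equation}
By (A1), (A2) and Hoeffding's lemma applied conditionally, the variables $st(\hat r_t(x)-r(x))-s^2t/2$ satisfy this hypothesis for every $s>0$. Optimizing over $s$ gives
\[
\E\max_{x\in\F_t}(\hat r_t(x)-r(x))\le\sqrt{2\log|\F_t|/t}.
\]
For $t\le T$ we have $\alpha_t\le K\Lambda+1$, so $|\F_t|=\binom{\alpha_t+K}{K}\le(e\Lambda+2e)^K$.

Let $x'\in\F_t$ be obtained by rounding a maximizer of $r$ down. Then $r^*-r(x')\le LK^{1/p}B/\alpha_t\le\sqrt{K/t}$. Also $r(x')=\E\hat r_t(x')\le\E\hat r_t(x_{t+1})$. Therefore
\[
\E(r^*-r(x_{t+1}))\le\sqrt{K/t}+\sqrt{2K\log(e\Lambda+2e)/t}.
\]
Sum over $1\le t<T$, and add at most $1$ for the first period. \qedbox

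\section{Proof of Theorem~\ref{thm:sc}}

Setting some coordinates of a feasible bid to zero keeps it feasible. By (A1), the spreads of any subset of the goods cleared by a feasible bid therefore sum to a number in $[-1,1]$. It follows that, for feasible $x'\le x$,
\begin{equation}\label{eq:bounded}
|g_i(x)-g_i(x')|\le1,\qquad \sum_k|w_{i,k}|\one\{\lambda_{i,k}\le x_k\}\le2 .
\end{equation}
Fix $t\ge16K$. The choice of $J$ gives $(t/K)^{1/4}\le2^J<2(t/K)^{1/4}$, and hence $t_j\ge t2^{-j-2}$ for $j\le J$.

\paragraph{The grids.} For $1\le j\le J$, let $\mathcal X_j=\F\cap\prod_kG_k^j$. A point of $\mathcal X_j$ is determined by its $K$ labels. By \eqref{eq:bounded}, these are nonnegative integers with sum at most $2K4^j$. Thus
\begin{equation}\label{eq:count}
|\mathcal X_j|\le M_j:=\binom{2K4^j+K}{K},\qquad \log M_j\le K\log(3e4^j)\le4Kj .
\end{equation}
Since $x_k^{j+1}$ and $x_k^j$ have the same label at level $j$,
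\begin{equation}\label{eq:cell}
\frac1{t_j}\sum_{i\in\mathcal T_j}\sum_k|w_{i,k}|\one\{x_k^j<\lambda_{i,k}\le x_k^{j+1}\}\le4^{-j}\qquad(1\le j\le J).
\end{equation}

\paragraph{The estimated increments.} Fix $0\le j<J$ and condition on the prices before block $\mathcal T_j$. This fixes $\mathcal X_{j+1}$. For a pair $v'\le v$ in $\mathcal X_{j+1}$, put $D_i=g_i(v)-g_i(v')$ and $\Delta=r(v)-r(v')$. We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$. So, for $|s|\le1/2$ and $i\in\mathcal T_j$,
\[
\E\bigl(e^{sD_i-s^2D_i^2}\mid\mathcal H_{i-1}\bigr)\le1+s\Delta\le e^{s\Delta}.
\]
Iterate over the block, and apply \eqref{eq:max} to all pairs and both signs of $s$. For $0<s\le1/2$ we obtain
\[
\E\max_{v'\le v}\Biggl(\Bigl|\frac1{t_j}\sum_{i\in\mathcal T_j}D_i-\Delta\Bigr|-\frac s{t_j}\sum_{i\in\mathcal T_j}D_i^2\Biggr)
\le\frac{\log(2M_{j+1}^2)}{st_j}\le\frac{9K(j+1)}{st_j}.
\]
For every $x\in\F$, the pair $(v',v)=(x^j,x^{j+1})$ occurs in this maximum. It satisfies $t_j^{-1}\sum_iD_i^2\le4^{-j}$, by \eqref{eq:bounded} and, for $j\ge1$, by \eqref{eq:cell}. Take $s=2^{3j/2-1}\sqrt{K/t}$, which is at most $1/2$ because $2^j<(t/K)^{1/4}$. Then term $j$ of \eqref{eq:estimate} estimates $r(x^{j+1})-r(x^j)$ with expected uniform error at most
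\begin{equation}\label{eq:level}
\bigl(\tfrac12+72(j+1)\bigr)2^{-j/2}\sqrt{K/t}.
\end{equation}

\paragraph{The first rounding.} It remains to bound $r(x)-r(x^J)$. Define signed measures on $(0,B]$ by $\theta_k(A)=\E(w_{1,k}\one\{\lambda_{1,k}\in A\})$, so that $r(x)=\sum_k\theta_k((0,x_k])$. Apply (A2) to bids on one good, and extend from intervals to Borel sets. This gives $\E(w_{i,k}\one\{\lambda_{i,k}\in A\}\mid\mathcal H_{i-1})=\theta_k(A)$. By the Hahn decomposition,
\begin{equation}\label{eq:dominate}
\E\bigl(|w_{i,k}|\one\{\lambda_{i,k}\in A\}\mid\mathcal H_{i-1}\bigr)\ge|\theta_k|(A).
\end{equation}
In particular, $\sum_k|\theta_k|((0,x_k])\le2$ for every feasible $x$.

For integers $a\ge1$, let $u_{k,a}$ be the least $y\le B$ with $|\theta_k|((0,y])\ge a4^{-J}/K$, when there is one. These quantiles are deterministic. An interval that contains none of them has $|\theta_k|$-mass at most $4^{-J}/K$.

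Consider all tuples $H=(H_1,\dots,H_K)$ in which each $H_k$ is either empty or an interval $[u_{k,a_k},u_{k,b_k}]$ with $a_k\le b_k$, and the right endpoints sum to at most $B$. Set $a_k=b_k=0$ for empty intervals. Then $\sum_ka_k\le\sum_kb_k\le2K4^J$, so there are at most $M_J^2$ tuples. Put
\[
\theta(H)=\sum_k|\theta_k|(H_k),\qquad Z_i(H)=\sum_k|w_{i,k}|\one\{\lambda_{i,k}\in H_k\}\in[0,2].
\]
Since $e^{-z/2}\le1-z/4$ on $[0,2]$, \eqref{eq:dominate} gives $\E(e^{-Z_i(H)/2}\mid\mathcal H_{i-1})\le e^{-\theta(H)/4}$. By \eqref{eq:max} and \eqref{eq:count},
\[
\E\max_H\Bigl(\theta(H)-\frac2{t_J}\sum_{i\in\mathcal T_J}Z_i(H)\Bigr)\le\frac{32KJ}{t_J}\le\frac{128K4^J}{t}\le512\sqrt{K/t}.
\]
Given $x$, let $H_k$ be the convex hull of the quantiles that lie in $(x_k^J,x_k]$. The rest of $(x_k^J,x_k]$ consists of at most two intervals without quantiles. Hence $|r(x)-r(x^J)|\le\theta(H)+2\cdot4^{-J}$. By \eqref{eq:cell}, $t_J^{-1}\sum_{i\in\mathcal T_J}Z_i(H)\le4^{-J}$. As $4^{-J}\le\sqrt{K/t}$, we conclude that
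\begin{equation}\label{eq:first}
\E\sup_{x\in\F}|r(x)-r(x^J)|\le516\sqrt{K/t}.
\end{equation}

Since $r(0)=0$, adding \eqref{eq:first} and the summable bounds \eqref{eq:level} proves the first claim. The second follows by summing
\[
r^*-r(x_{t+1})\le2\sup_{x\in\F}|\tilde r_t(x)-r(x)|+1/t
\]
over $t\ge16K$. The initial zero bids cost at most $\min\{T,16K\}\le4\sqrt{KT}$. \qedbox

\section{Proof of Theorem~\ref{thm:lower}}

We write $\|\cdot\|$ for the total mass of the absolute value of a measure. A \emph{fair sign} is a fresh uniform draw from $\{-1,1\}$. We use three standard facts.
\begin{itemize}
\item[(F1)] The total variation distance between ${\rm Binomial}(n,\rho)$ and ${\rm Poisson}(n\rho)$ is at most $\rho$ \cite{BH}.
\item[(F2)] If $V_1,V_2,\dots$ are nonnegative and i.i.d., then $\Pr(V_1+\dots+V_j>j\text{ for some }j)\le\E V_1$. This is Doob's inequality for the reverse martingale of averages.
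\item[(F3)] A ${\rm Binomial}(n,\rho)$ variable is at least $\lfloor n\rho\rfloor$ with probability at least $1/2$ \cite{KB}.
\end{itemize}

\subsection{Matching the prices}

\emph{Fair splitting} starts from $I_0=(0,1)$. At step $i$, it draws $y_i$ uniformly from $I_{i-1}$ and a fair sign $\sigma_i$. The interval $I_i$ is the part of $I_{i-1}$ to the right of $y_i$ if $\sigma_i=1$, and the part to the left otherwise. The length $|I_i|$ is a product of $i$ independent uniform variables, so the intervals shrink to a point $X$.

\begin{lemma}\label{lem:split}
The point $X$ has the arcsine density $1/(\pi\sqrt{x(1-x)})$, and $\sigma_i=\sgn(X-y_i)$ for all $i$ almost surely. Given $X$, the set $\{y_i:i\ge1\}$ is a Poisson process on $(0,1)$ with intensity $dy/(2|y-X|)$. Moreover, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:boundary}
\E\,\#\{i:|I_{i-1}|\ge\delta,\ |y_i-X|<\delta\}\le1+\log4<2.4 .
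\end{equation}
\end{lemma}

\paragraph{Proof.} Let $\rho_{a,b}(x)=1/(\pi\sqrt{(x-a)(b-x)})$ be the arcsine density on $(a,b)$. We construct the process in a second way. First draw $X$ from $\rho_{0,1}$, together with two independent sequences of uniform variables on $(0,1)$, one for each side. From the interval $(a,b)$, with probability $(X-a)/(b-a)$, move the left endpoint to $y=X-(X-a)U^2$. Otherwise move the right endpoint to $y=X+(b-X)U^2$. Here $U$ is the next unused variable for the chosen side.

Suppose that, given the intervals so far, $X$ has density $\rho_{a,b}$. The joint density of $X=x$ and a move of the left endpoint to $y\in(a,x)$ is
\[
\rho_{a,b}(x)\cdot\frac{x-a}{b-a}\cdot\frac1{2\sqrt{(x-a)(x-y)}}=\frac1{2(b-a)}\,\rho_{y,b}(x).
\]
The symmetric identity holds for the right endpoint. So $y$ is uniform, the side is fair and independent of $y$, and $X$ is again arcsine on the new interval. By induction, this process is fair splitting.

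The intervals shrink to $X$, so both endpoints move infinitely often. Given $X$, the values $\log(X/(X-y))$ at the successive left endpoints are therefore all the partial sums of independent copies of $-\log U^2$. This variable is exponential with rate $1/2$. Hence the left endpoints form a Poisson process with intensity $dy/(2(X-y))$ on $(0,X)$. The right endpoints are treated in the same way and use an independent sequence.

For \eqref{eq:boundary}, put $m=\log(1/\delta)$. The values $-\log|I_i|$, $i\ge1$, form a Poisson process of rate one. Thus $|I_{i-1}|\ge\delta$ holds for $1+m$ indices on average. These include every index with $|y_i-X|\ge\delta$. The expected number of the latter is
\[
\tfrac12\E\bigl((m+\log X)^++(m+\log(1-X))^+\bigr)\ge m-\log4,
\]
because $\E\log X=\E\log(1-X)=-\log4$. \qedbox

\subsection{Matching the spreads at one price}

Let $\xi_1,\xi_2,\dots$ be fair signs, and let $S_\ell=\xi_1+\dots+\xi_\ell$. Fix an odd integer $N$ and put $h=\E|S_N|$. From $\E S_N^2=N$, $\E S_N^4\le3N^2$ and H\"older's inequality,
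\[
\sqrt{N/3}\le h\le\sqrt N .
\]
Consider the walk that moves from a state $(\ell,s)$ to $(\ell+1,s\pm1)$ with equal probabilities. We call $\ell$ its length. A \emph{stopping rule} assigns to each state a probability of stopping there, and it applies to the initial state as well. Writing $[\ell,s]$ for a unit mass at $(\ell,s)$, define two initial measures, each of mass $h+1$:
\[
\kappa^1=\bigl(h+\tfrac12\bigr)[1,1]+\tfrac12[1,-1],\qquad
\kappa^0=\tfrac h2[1,1]+\tfrac h2[1,-1]+{\rm Law}(N,|S_N|).
\]

\begin{lemma}\label{lem:match}
There are two stopping rules, rule~1 for $\kappa^1$ and rule~0 for $\kappa^0$, under which the walks stop almost surely and have the same terminal measure $\nu$. This measure satisfies $\int\ell\,d\nu\le7N$.
\end{lemma}

\paragraph{Proof.} Let $\kappa_\ell^1$ and $\kappa_\ell^0$ be the parts of the initial measures at length $\ell$, viewed as measures in $s$. Let $P$ be the transition kernel of simple random walk. Define signed measures by
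\[
d_0=0,\qquad d_\ell=d_{\ell-1}P+\kappa_\ell^1-\kappa_\ell^0 .
\]
We construct the rules inductively so that the masses that continue beyond length $\ell$ are $d_\ell^+$ under rule~1 and $d_\ell^-$ under rule~0. The masses present at length $\ell$ are then $d_{\ell-1}^+P+\kappa_\ell^1$ and $d_{\ell-1}^-P+\kappa_\ell^0$, and their difference is $d_\ell$. Let both rules stop the pointwise minimum of these two measures. This leaves $d_\ell^+$ and $d_\ell^-$, as required, and the stopped masses agree.

It remains to bound $\|d_\ell\|$. The law of $|S_N|$ gives mass $\E((1+\sgn S_N)\one\{S_N=s\})$ to $s$. Hence
\[
d_\ell(s)=\begin{cases}
\E\bigl((1+h\xi_1)\one\{S_\ell=s\}\bigr),&1\le\ell<N,\\[2pt]
\E\bigl((h\xi_1-\sgn S_N)\one\{S_\ell=s\}\bigr),&\ell\ge N.
\end{cases}
\]
For $\ell<N$, the identity $\E(\xi_1\mid S_\ell)=S_\ell/\ell$ gives $\|d_\ell\|\le1+h/\sqrt\ell$.

For $\ell\ge N$, exchangeability gives $\|d_\ell\|=\E|\E(Y\mid S_\ell)|$, where $Y=hS_N/N-\sgn S_N$. The variable $Y$ is an odd symmetric function of $\xi_1,\dots,\xi_N$. It is orthogonal to each $\xi_i$, because $\E(\xi_i\sgn S_N)=h/N$ for $i\le N$. Therefore
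\[
Y=\sum_{j=3}^Nc_je_j(\xi_1,\dots,\xi_N),\qquad \sum_{j=3}^Nc_j^2\binom Nj=\E Y^2=1-h^2/N\le1,
\]
where $e_j$ is the elementary symmetric polynomial of degree $j$. Conditioning on $S_\ell$ averages over permutations of $\xi_1,\dots,\xi_\ell$. It replaces each monomial of degree $j$ by $e_j(\xi_1,\dots,\xi_\ell)/\binom\ell j$. By orthogonality,
\[
\|d_\ell\|^2\le\sum_{j=3}^Nc_j^2\binom Nj\frac{\binom Nj}{\binom\ell j}\le\Bigl(\frac N\ell\Bigr)^3 .
\]
In particular $\|d_\ell\|\to0$, so all mass stops. Finally,
\[
\int\ell\,d\nu=h+1+\sum_{\ell\ge1}\|d_\ell^+\|\le(h+1)+(N-1+2h\sqrt N)+(1+2N)\le7N .
\]
\qedbox

\subsection{Two markets for one good}

Set
\[
\epsilon=\frac1{2500},\qquad n_0=\Bigl\lfloor\frac T{2K}\Bigr\rfloor,\qquad m=\min\{\log\Lambda,n_0\},\qquad\delta=e^{-m}.
\]
Then $1\le m\le n_0$ and $n_0\ge T/(4K)$. Let $N$ be the largest odd integer not exceeding $n_0/m$, so that $n_0/(3m)\le N\le n_0/m$. With $h=\E|S_N|$, put
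\[
q=\frac{\epsilon hm}{8n_0}\le\frac\epsilon8,\qquad
\Gamma_X(dy)=\frac{\one\{0<y<1,\ |y-X|\ge\delta\}}{2|y-X|}\,dy .
\]
Note that $\|\Gamma_X\|\le m$ for every $X\in(0,1)$.

For now we use shifted prices $y\in(-1,1)$ and bids $z\ge-1$. An observation $(y,w)$ pays $w\one\{z\ge y\}$. The \emph{null} observation is $(0,0)$. A \emph{toll} has $w=-1$ and $y$ uniform on $(-1,0)$. All other observations belong to \emph{runs}. A run is a group of observations with a common price $y\in(0,1)$ and spreads $\pm1$. It is in state $(\ell,s)$ if it has $\ell$ observations and their spreads sum to $s\sgn(X-y)$. Given $X$, the price and the state of a run determine its multiset of observations. Appending a fair sign moves the state by one step of the walk in Lemma~\ref{lem:match}.

\paragraph{Market 1.} The parameters are $X\in(0,1)$ and $\beta\in[\epsilon/n_0,2\epsilon/n_0]$. In each period, one of the following cases is chosen independently of the past.
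\begin{itemize}
\item With probability $q$, output a toll.
\item With probability $\beta(h+1)\|\Gamma_X\|$, open a run. Draw its price $y$ and its state $(1,s)$ from the normalization of $\Gamma_X\otimes\kappa^1$, and output $(y,s\sgn(X-y))$.
\item Otherwise, append a fair sign to the oldest unfinished run and output that observation. If there is no unfinished run, output the null observation.
\end{itemize}
After each observation of a run, rule~1 decides whether the run is finished. The probability of the second case is at most $2\beta Nm\le4\epsilon$, so the market is well defined. The third case has zero conditional expected payoff, and $\int s\,d\kappa^1=h$. Hence the conditional expected payoff in every period is
\begin{equation}\label{eq:phi1}
\phi^1(z)=-q\min\{z+1,1\}+\beta h\int_{y\le z}\sgn(X-y)\,\Gamma_X(dy).
\end{equation}

\paragraph{Market 0.} The parameter is $\eta\in[\epsilon,4\epsilon]$. In each period, independently, output a toll with probability $q$. In the other periods, output the next observation of the following procedure, or the null observation once the procedure has ended.
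\begin{enumerate}
\item Carry out fair splitting, and mark each step independently with probability $\eta$. If step $i$ is marked and $|I_{i-1}|\ge\delta$, open a run at $y_i$ by outputting $N$ fair signs at that price, and let $\sigma_i$ be the sign of their sum. At every other step, draw $\sigma_i$ privately and output nothing. Only finitely many steps produce output, and private steps take no time. Let $X$ be the limit point.
\item Draw a Poisson process with intensity $\eta h\Gamma_X$. At each of its points, open a run by outputting one fair sign.
\item Take the runs in turn, and append fair signs to each until rule~0 stops it.
\end{enumerate}
Every spread in this procedure is a fair sign drawn after its price has been chosen. Hence the conditional expected payoff in every period is
\begin{equation}\label{eq:phi0}
\phi^0(z)=-q\min\{z+1,1\}.
\end{equation}
Note that $X$ is a fixed parameter in Market~1, whereas in Market~0 it is produced by the noise.

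\begin{lemma}\label{lem:close}
Let $n_0\le n\le2n_0$, $\beta\in[\epsilon/n_0,2\epsilon/n_0]$ and $\eta=n\beta$. Draw the parameter $X$ of Market~1 from the arcsine law. Then the multisets of the first $n$ observations in the two markets are at total variation distance at most $43\epsilon<0.02$.
\end{lemma}

\paragraph{Proof.} It suffices to compare the non-null observations, since they determine the number of null ones. We compare both markets with the following reference multiset. Draw an arcsine point $X$. Given $X$, draw a Poisson process of finished runs with intensity $\eta\Gamma_X\otimes\nu$. Add an independent ${\rm Poisson}(nq)$ number of tolls.

\emph{Market 1.} Call a toll or the opening of a run an arrival. For the analysis, sample the entire future of each run when it opens. Given $X$, the arrivals in different periods are i.i.d., and an arrival has probability at most $q+4\epsilon$. By Lemma~\ref{lem:match}, the price and terminal state of a run arriving in a given period have intensity $\beta\Gamma_X\otimes\nu$. By (F1), the arrivals of the first $n$ periods, with their runs completed, are within distance $q+4\epsilon$ of the reference.

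We next bound the probability that some run is unfinished after period $n$. Let $V_i$ be the total number of observations belonging to the arrival in period $i$, with $V_i=0$ if there is none. The number $W_i$ of observations still to be output satisfies $W_0=0$ and $W_i=(W_{i-1}+V_i-1)^+$. So $W_n>0$ only if $V_{n-j+1}+\dots+V_n>j$ for some $j\le n$. By (F2), given $X$, this has probability at most
\[
q+\beta\|\Gamma_X\|\int\ell\,d\nu\le q+7\beta mN\le q+14\epsilon .
\]
Thus Market~1 is within distance $2q+18\epsilon\le19\epsilon$ of the reference.

\emph{Market 0.} Since $N$ is odd, $\sgn S_N$ is fair and independent of $|S_N|$. The sequence $(y_i,\sigma_i)$ is therefore fair splitting. The marks and the absolute sums can be regarded as i.i.d.\ variables attached to its steps, independently of the sequence. Because $\sigma_i=\sgn(X-y_i)$, a run opened in the first stage has a state distributed as $(N,|S_N|)$.

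Call a run regular if its price is at distance at least $\delta$ from $X$. Every marked step with $|y_i-X|\ge\delta$ opens a run, since then $|I_{i-1}|\ge\delta$. By Lemma~\ref{lem:split} and Poisson thinning, the regular runs of the first stage form, given $X$, a Poisson process with intensity $\eta\Gamma_X\otimes{\rm Law}(N,|S_N|)$. The second stage raises the intensity to $\eta\Gamma_X\otimes\kappa^0$. By Lemma~\ref{lem:match}, the completed regular runs form a Poisson process with intensity $\eta\Gamma_X\otimes\nu$, exactly as in the reference.

There are three sources of error. First, the number of tolls, which is independent of the procedure, is binomial rather than Poisson. This costs $q$ by (F1). Second, by \eqref{eq:boundary}, a run that is not regular exists with probability at most $2.4\eta\le9.6\epsilon$. Third, the completed regular runs and the tolls of the first $n$ periods may together contain more than $n$ observations. By Markov's inequality, this has probability at most $(7\eta mN+nq)/n\le14\epsilon+q$. Outside the last two events, the procedure has ended by period $n$ and has output exactly the regular runs. Thus Market~0 is within distance $2q+23.6\epsilon\le24\epsilon$ of the reference. \qedbox

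\medskip
We now put a prior on the markets. With probability $1/2$, take Market~1 with $X$ arcsine and, independently, $\beta$ uniform on $[\epsilon/n_0,2\epsilon/n_0]$. Otherwise, take Market~0 with $\eta$ uniform on $[\epsilon,4\epsilon]$. Randomizing the rates makes a single prior hard for a whole range of times. Let $\phi$ be the expected payoff function of the chosen market.

\begin{lemma}\label{lem:loss}
Let $n_0\le n\le2n_0$. If a bid $z$ is computed from the multiset of the first $n$ observations and independent randomness, then $\E(\max\phi-\phi(z))\ge q/30$ under the prior.
\end{lemma}

\paragraph{Proof.} In Market~0 we have $\phi^0(-1)=0$, so every bid $z>0$ loses $q$. In Market~1, if $X\ge\sqrt\delta$, then \eqref{eq:phi1} gives
\[
\phi^1(X)=-q+\frac{\beta h}2\log\frac X\delta\ge-q+\frac{\epsilon hm}{4n_0}=q,
\]
so every bid $z\le0$ loses at least $q$. Also,
\[
\Pr(X<\sqrt\delta)=\frac2\pi\arcsin(\delta^{1/4})\le\delta^{1/4}\le e^{-1/4}<0.78 .
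\]
Fix $\beta$, let $\eta=n\beta$, and write ${\Pr}_1$ and ${\Pr}_0$ for probabilities in the two markets of Lemma~\ref{lem:close}. That lemma gives
\[
{\Pr}_1(z\le0,\ X\ge\sqrt\delta)+{\Pr}_0(z>0)\ge1-0.78-0.02=\tfrac15 .
\]
Under the prior, $n\beta$ is uniform on a subinterval of $[\epsilon,4\epsilon]$ of length at least $\epsilon$. The prior density of $\eta$ is therefore at least one third of the density of $n\beta$. Averaging over $\beta$ shows that the expected loss is at least $q\cdot\frac12\cdot\frac13\cdot\frac15$. \qedbox

\subsection{From one good to $K$ goods}

Draw $K$ single-good markets independently from the prior, with expected payoff functions $\phi_1,\dots,\phi_K$, and run them with independent randomness. In each period, select one good uniformly and independently. The market of that good advances by one observation, and all other goods show the null observation. Convert each observation $(y,w)$ into the prices
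\[
\lambda=\frac{(1+y)B}{2K},\qquad\pi=\lambda+w .
\]
For every fixed value of the parameters, (A1) holds. By \eqref{eq:phi1} and \eqref{eq:phi0}, so does (A2), with
\[
r(x)=\frac1K\sum_{k=1}^K\phi_k\Bigl(\frac{2Kx_k}B-1\Bigr).
\]

\paragraph{The Lipschitz condition.} Since $h\le\sqrt{n_0}$ and $e^m\le\Lambda$, the Lipschitz constant of each $\phi_k$ is at most
\[
\max\Bigl\{q,\frac{2\epsilon}{n_0}\cdot\frac h{2\delta}\Bigr\}=\frac{\epsilon he^m}{n_0}\le\frac{\epsilon\Lambda}{\sqrt{n_0}}\le2\epsilon\Lambda\sqrt{K/T}.
\]
So $r$ is Lipschitz in the $1$-norm with constant $4\epsilon\Lambda\sqrt{K/T}/B=4\epsilon LK^{1/p-1}$. As $\|v\|_1\le K^{1-1/p}\|v\|_p$, the market belongs to $\mathcal M_L$.

\paragraph{The regret.} Each $\phi_k$ attains its maximum at some $z\le1$, that is, at a bid of at most $B/K$. These bids are jointly feasible. Hence, for every $x\in\F$,
\[
r^*-r(x)=\frac1K\sum_{k=1}^K\Bigl(\max\phi_k-\phi_k\Bigl(\frac{2Kx_k}B-1\Bigr)\Bigr),
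\]
and every term is nonnegative.

Let $\tau_k(t)$ be the number of times good $k$ is selected in the first $t$ periods. Condition on the sequence of selected goods, on the parameters and observations of all other goods, and on the seed of the policy. These are independent of the market of good $k$. Whenever good $k$ is selected, all other goods are null. So the multiset of the first $t$ price pairs is a function of the multiset of the first $\tau_k(t)$ observations of that market. Since $\mu$ is order-blind, Lemma~\ref{lem:loss} applies to its bid on good $k$ in period $t+1$ whenever $n_0\le\tau_k(t)<2n_0$.

For $n<2n_0\le\lfloor T/K\rfloor$, fact (F3) gives
\[
\frac1K\sum_{t=0}^{T-1}\Pr(\tau_k(t)=n)=\Pr(\tau_k(T)>n)\ge\frac12 .
\]
The regret, averaged over the prior, is therefore at least
\[
\sum_{k=1}^K\ \sum_{n=n_0}^{2n_0-1}\ \sum_{t=0}^{T-1}\frac1K\cdot\frac q{30}\Pr(\tau_k(t)=n)\ge\frac{qKn_0}{60}.
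\]
Finally, $h\ge\sqrt{N/3}\ge\frac13\sqrt{n_0/m}$, and so
\[
\frac{qKn_0}{60}=\frac{\epsilon Khm}{480}\ge\frac{\epsilon K\sqrt{mn_0}}{1440}\ge\frac\epsilon{5760}\min\bigl\{T,\sqrt{KT\log\Lambda}\bigr\}.
\]
At least one value of the parameters has regret no smaller than the average. This proves the theorem with $c=\epsilon/5760$. \qedbox

\end{document}
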